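# Sensing Capacity for a Critical Markov Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sensing capacity $C(D)$ of the zero-field critical Ising model as $\varepsilon=1-2D$ tends to zero. This field belongs to the model of Rachlin, Negi and Khosla, whose lower bound stays bounded in this limit. For every fixed finite-alphabet sensor, placed at random, $\varepsilon^{14}C(D)\to\kappa J$, where $\kappa$ is universal and $J$ is a Fisher information of one sensor output. For a fixed channel of positive capacity, the best sensing function of range $c$ attains the order $\min\{(c+1)^{1/4}\varepsilon^{-14},\varepsilon^{-16}\}$, and adaptive sensing gains at most a constant factor. The maximum a posteriori decoder, on which the earlier bound rests, reaches only $O(\varepsilon^{-7})$ for any fixed sensor with positive transition probabilities. A point sensor with binary symmetric noise attains that order.

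## I. Introduction

We ask how many sensors are saved by spatial structure in an environment, and how much of the saving is lost by decoding to the most probable environment. Rachlin, Negi and Khosla [1] consider a binary pairwise Markov random field observed by randomly placed noisy sensors of range $c$. Their sensing capacity $C(D)$ is the largest number of grid positions per sensor that permits Hamming distortion below $D$. They derive a lower bound from the maximum a posteriori (MAP) decoder and give no converse.

We answer both questions for the critical Ising field when sensors are scarce, that is, as $\varepsilon=1-2D\downarrow0$. For independent equiprobable targets, a fixed sensor has capacity $O(1/\varepsilon)$, since unobserved positions can only be guessed. At criticality the results are as follows.

| Setting | Rate as $\varepsilon\downarrow0$ |
|---|---|
| Lower bound of [1] | $O(1)$ |
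| MAP decoder, fixed sensor with positive transition probabilities | $O(\varepsilon^{-7})$, attained by the example sensor of [1] |
| Best decoder, any fixed sensor | $(\kappa J+o(1))\,\varepsilon^{-14}$ |
| Best sensing function of range $c$, fixed channel of positive capacity, random or adaptive placement | $\Theta(\min\{(c+1)^{1/4}\varepsilon^{-14},\varepsilon^{-16}\})$ |

Thus, for a fixed sensor with positive transition probabilities and $J>0$, no analysis of the MAP decoder can exceed the square root of the capacity in order of growth. We do not evaluate $\kappa$ numerically or treat noncritical fields.

Earlier work on sensing capacity includes further lower bounds based on types [2] and upper bounds for linear sensors [3]. The closest result on the critical field is due to Galicza and Pete [4], with an argument they attribute to Garban: the magnetization of an $L\times L$ box can be recovered from a sublattice of mesh $o(L^{7/8})$. The same scale governs the random-field Ising limit of Caravenna, Sun and Zygouras [5]. It suggests the exponent 14, through an advantage $L^{-1/8}$ at rate $L^{7/4}$. The continuum field observed in white noise is used in [6], and [7] studies measured critical systems by renormalization. Poor MAP reconstructions were observed experimentally in [8]. To our knowledge, the converses, the limit for arbitrary sensors, and the range and MAP exponents are new.

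Section II gives the model and the known facts that we use. Section III proves the three capacity theorems, and Section IV gives examples.

## II. Sensor Network Model

Logarithms are natural, $|x|$ is the Euclidean norm, and $\Lambda_r=[-r,r]^2\cap\mathbb Z^2$. We write $\lesssim$ for inequality up to a constant factor and $\asymp$ when this holds in both directions.

The target field $\sigma$ takes values $\pm1$ on a $k\times k$ torus with $N=k^2$ positions. Its law is
$$P(\sigma)\propto\exp\Big(\beta\sum_{\text{edges }uv}\sigma_u\sigma_v\Big),\qquad \beta=\tfrac12\ln(1+\sqrt2).$$
This is the field of [1] with $P_F$ uniform and with $P_{F|F'}$ symmetric, its diagonal entries being $p=e^\beta/(1+e^\beta)\approx0.608$.

A sensor has an integer range $c\ge0$, a sensing function $\Psi$ on the disc $\mathcal S_c$ of radius $c$, and a channel $P_{Y|X}$ with finite alphabets $\mathcal X,\mathcal Y$. Put $b=c+1$. A sensor at $x$ outputs $y$ with probability
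$$K_x(y|\sigma)=P_{Y|X}\big(y\mid\Psi(\sigma_{x+\mathcal S_c})\big).$$
The positions $x_1,\dots,x_n$ are independent, uniform and known to the decoder. Noise is independent across sensors. In an *adaptive* network, each position and sensing function may instead depend on earlier outputs and on a random seed.

Besides the FKG and Griffiths inequalities, we use the following facts.

**(F1)** The Gibbs measure on $\mathbb Z^2$ is unique and is the local limit of the torus measures. It satisfies $G(x):=E\sigma_0\sigma_x\sim g_0|x|^{-1/4}$ with $g_0>0$ [9], [10]. The field $L^{-15/8}\sum_x\sigma_x\delta_{x/L}$ converges in law to a field $\Phi$ [11, Theorem 1.2]. The bound on $G$ extends this convergence from smooth test functions to indicators of rectangles.

**(F2)** In the random-cluster representation $\phi$, rectangles of fixed shape have open crossings, and dual crossings, with probability bounded below. The annulus $\Lambda_r\setminus\Lambda_j$, $j\ge1$, has an open crossing with probability $O((j/r)^{1/8})$. Both statements hold for all boundary conditions, by the crossing, one-arm and mixing estimates of [12].

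**(F3)** Consider the model on a finite subgraph of $\mathbb Z^2$ with arbitrary external fields. Switching a set of spins from all $-1$ to all $+1$ changes the conditional mean of $\sigma_u$ by no more than it does in zero field. Also $0\le\operatorname{Cov}(\sigma_u,\sigma_v)\le G(u-v)$. This is the inequality of Ding, Song and Sun [13, Theorem 1.1 and Corollary 1.3].

**(F4)** In zero field, a four-spin correlation is at most the sum over its three pairings. Write $\sigma_A=\prod_{u\in A}\sigma_u$ inside correlations. For disjoint sets $A,B$ of even size [14],
$$0\le\operatorname{Cov}(\sigma_A,\sigma_B)\le\sum_{u\in A,\,v\in B}G(u-v)\,E[\sigma_{A\setminus u}\sigma_{B\setminus v}].$$

Let $|f|,|g|\le1$ depend on the spins in $\Lambda_j$, and let $g_x$ be the translate of $g$ by $x$. Then (F2) gives
$$\big|E[f\mid\text{spins outside }\Lambda_r]-Ef\big|\lesssim(j/r)^{1/8},\qquad |\operatorname{Cov}(f,g_x)|\lesssim\Big(\frac j{1+|x|}\Big)^{1/4}.\tag{1}$$
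Indeed, a spin boundary condition corresponds to the wired measure conditioned on a decreasing event. Couple it below the wired measure while exploring the wired boundary cluster. Unless that cluster reaches $\Lambda_j$, the spins there see a free boundary that does not depend on the condition. The second bound follows by conditioning outside two disjoint boxes.

By (1) and Chebyshev's inequality, spatial averages of the local statistics used below converge in probability as $k\to\infty$. The limits are their means on $\mathbb Z^2$ with Poisson sensors of the same density. We call this the law of large numbers.

## III. Sensor Network Capacity Theorems

Write $\langle f,g\rangle=N^{-1}\sum_uf_ug_u$. An estimate $\hat\sigma$ has distortion below $D$ exactly when its *overlap* $\langle\sigma,\hat\sigma\rangle$ exceeds $\varepsilon=1-2D$. A rate $R$ is achievable if, with $n=\lceil N/R\rceil$ sensors, some decoder accomplishes this with probability tending to one as $k\to\infty$. The capacity $C(D)$ is the supremum of achievable rates. We define $C_{\rm ad}(D)$ in the same way for adaptive networks, and $C_{\rm MAP}(D)$ for the MAP decoder with any rule for ties.

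The argument in [1] is a union bound over competing fields. We work instead with conditional means of single spins, beginning with two lemmas.

Place a Poisson number of sensors, with mean $\rho$, at each position. Let $\mathcal D_U$ denote the positions and outputs of the sensors located in $U$. With $Q=\{1,\dots,L\}^2$, define
$$a_L(\rho)=L^{-2}\sum_{u\in Q}E\big|E[\sigma_u|\mathcal D_Q]\big|,\qquad a_\infty(\rho)=\limsup_{k\to\infty}E\big|E[\sigma_0|\mathcal D_{\rm torus}]\big|,$$
where $a_L$ uses the field on $\mathbb Z^2$. Both are optimal expected overlaps, and both are nondecreasing in $\rho$.

**Lemma 1.** *If $a_L(\rho)>\varepsilon$ for some $L$, then $C(D)\ge1/\rho$. If $a_\infty(\rho)<\varepsilon$, then $C(D)\le1/\rho$.*

*Proof.* If $R<1/\rho$, then with probability tending to one we can discard sensors to leave a Poisson network. Tile the torus with copies of $Q$, apart from $o(N)$ positions, and decode each copy separately. The overlap tends to $a_L(\rho)$ by the law of large numbers.

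If $R>1/\rho$ is achievable, the Poisson network can simulate the network of rate $R$. Hence $a_\infty(\rho)\ge\varepsilon$. ∎

**Lemma 2.** *Fix $u$ and $r\ge1$. Disclose the spins outside $u+\Lambda_r$, and then those in the discs $x_\ell+\mathcal S_c$, one disc at a time. Each centre may depend on what has been disclosed and on independent randomness. Put $d_\ell=|x_\ell-u|$.*

*(a) Stop just before the first disc with $d_\ell\le10b$, if there is one. The resulting conditional mean $m$ of $\sigma_u$ satisfies, with an absolute constant,*
$$Em^2\lesssim r^{-1/4}+b^{1/4}\,E\sum_{\ell:\,10b<d_\ell\le2r}d_\ell^{-1/2}.$$

*(b) Suppose the centres are Poisson of density $\rho$, independent of $\sigma$, and all discs are disclosed. If $|f|\le1$ depends on the spins in $u+\mathcal S_c$, its final conditional mean has variance $O_c(r^{-1/4}+\rho r^{3/2})$.*

*Proof.* The conditional means form a martingale, whose initial value is $O(r^{-1/8})$ by (1). At every step, the undisclosed spins form an Ising model with external fields.

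The means before and after step $\ell$ lie between those obtained by setting the newly disclosed spins to all $-1$ and to all $+1$. By (F3), the increment is at most twice the zero-field probability that $u$ is connected to these spins when they are wired. Such a connection crosses disjoint annuli of outer radius $d_\ell/4$ around $u$ and around $x_\ell$. By (F2), the increment is therefore $O(d_\ell^{-1/8}(b/d_\ell)^{1/8})$. It vanishes if $d_\ell>\max(2r,10b)$. Orthogonality of increments proves (a).

For (b), both functions $\sum_{v\in u+\mathcal S_c}\sigma_v\pm f$ are increasing. The increment for $f$ is therefore at most the sum of the single-spin bounds over $v$. Using the trivial bound for nearby discs, it is $O_c((1+d_\ell)^{-1/4})$. Sum the squares over the discs that meet $u+\Lambda_r$. ∎

**Theorem 1 (Best sensor of range $c$).** *Fix a channel with two distinct rows. There is $\varepsilon_0>0$ such that, for all $c\ge0$ and $0<\varepsilon\le\varepsilon_0$,*
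$$\max_\Psi C(D)\asymp C_{\rm ad}(D)\asymp\min\{(c+1)^{1/4}\varepsilon^{-14},\ \varepsilon^{-16}\}.$$
*The constants and $\varepsilon_0$ depend only on the channel.*

*Proof. Converse.* Consider an adaptive network with $\rho=1/R\le1$. Partition the torus into rectangles with sides in $[r,2r]$. Let $w\in[-1,1]^N$ be a function of the outputs and the seed, whose support always meets $O(n)$ rectangles. We claim that
$$E\langle w,\sigma\rangle\lesssim\rho\,r^{15/8}.\tag{2}$$

First take $w$ fixed. Condition on the border spins of all rectangles, which makes the rectangles independent. In one rectangle, the logarithmic moment generating function of $\sum w_u\sigma_u$ has derivative $O(r^{15/8})$ at zero, by (1). Its second derivative is $O(r^{15/4})$ everywhere, by (F3). Thus
$$\ln E\exp\Big(r^{-15/8}\sum_uw_u\sigma_u\Big)=O(n).$$
Given the seed, there are at most $|\mathcal Y|^n$ possible vectors $w$. Bounding the maximum of their exponentials by the sum, and applying Jensen's inequality, proves (2).

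Taking $w=\hat\sigma$ and $r=\lceil\rho^{-1/2}\rceil$ gives
$$E\langle\sigma,\hat\sigma\rangle\lesssim\rho^{1/16}.\tag{3}$$

Now suppose $\rho b^2\le1$, and let $A$ be the set of positions within distance $10b$ of a sensor. By (2) with $r=b$, these contribute $O(\rho b^{15/8})$ to the expected overlap.

For the other positions, use Lemma 2(a), disclosing the seed and all channel randomness at the start. The disclosed discs then determine the outputs, so $E[\sigma_u\hat\sigma_u1_{u\notin A}]\le E|m|$. Averaging over $u$ gives
$$E\langle\sigma,\hat\sigma\rangle\lesssim\rho b^{15/8}+\big(r^{-1/4}+\rho b^{1/4}r^{3/2}\big)^{1/2}\lesssim(\rho b^{1/4})^{1/14},\tag{4}$$
where we chose $r=\lceil\rho^{-4/7}b^{-1/7}\rceil$. If $\rho b^2>1$, the last bound in (4) follows from (3). An achievable rate has expected overlap at least $\varepsilon-o(1)$, so (3) and (4) prove the upper bound.

*Achievability.* Take integers $1\le j\le\min(L,c/2+1)$. Let $S_x$ be the sum of the spins in $x+\{0,\dots,j-1\}^2$, a square inside $x+\mathcal S_c$. Put $M=\sum_{u\in Q}\sigma_u$ and $v^2=ES_0^2\asymp j^{15/4}$. By FKG,
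$$g(\theta)=\sum_{x\in Q}E[M1_{S_x>\theta}]\ge0.$$
By (F1) and (F4),
$$\int g=\sum_xE[MS_x]\gtrsim j^2L^{15/4},\qquad \int\theta^2g=\tfrac13\sum_xE[MS_x^3]\le v^2\int g.$$
At least three quarters of the mass of $g$ therefore lies in $[-2v,2v]$. Hence some $\theta$ has $g(\theta)\gtrsim j^{1/8}L^{15/4}$.

Let $\Psi$ choose between two distinct channel rows according to $\psi_x=1_{S_x>\theta}$. There is a function $z$, bounded in terms of the channel, with $E[z(Y)|\sigma]=\psi_x-E\psi_x$ for a sensor at $x$. Use Poisson density $\rho=j^{-1/4}L^{-7/4}$ and put $T=\sum_{x_\ell\in Q}z(Y_\ell)$. Using (1) for the second moment,
$$E[MT]=\rho g(\theta)\gtrsim j^{-1/8}L^2,\qquad ET^2\lesssim\rho L^2+\rho^2j^{1/4}L^{15/4}\lesssim(L/j)^{1/4}.$$
So $\hat M=E[M|\mathcal D_Q]$ has $\|\hat M\|_2\gtrsim L^{15/8}$. Also $\|\hat M\|_4\le\|M\|_4\lesssim L^{15/8}$ by (F4). Hölder's inequality gives
$$E|M|\ge E|\hat M|\ge\|\hat M\|_2^3/\|\hat M\|_4^2\gtrsim L^{15/8}.\tag{5}$$
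Thus $a_L(\rho)\ge a_0L^{-1/8}$ for a constant $a_0>0$. Apply Lemma 1 with $L=\lfloor(a_0/2\varepsilon)^8\rfloor$ and the largest permitted $j$. ∎

For a fixed sensor we can identify the leading constant. The next lemma shows that, seen from far away, a local function acts as a multiple of one spin. Its proof is the incipient-cluster coupling of [15], [16].

**Lemma 3.** *There is a linear functional $\alpha$ on local functions, with $\alpha(1)=0$ and $\alpha(\sigma_0)=1$, such that on $\mathbb Z^2$*
$$\operatorname{Cov}(f,g_x)=\big(\alpha(f)\alpha(g)+o(1)\big)G(x)\qquad(|x|\to\infty).$$

*Proof.* It suffices to take $f=\sigma_A$ and $g=\sigma_B$ with $A,B\subset\Lambda_j$. The covariance is zero if the sizes of $A$ and $B$ have different parity. It is $O(G(x)^2)$ if both are even, by (F4) and (1). We set $\alpha=0$ on even products.

Suppose both sizes are odd. The covariance is $\phi(\mathcal E)$, where $\mathcal E$ says that every cluster contains an even number of points of $A\cup(x+B)$. This event is contained in $\mathcal C=\{\Lambda_j\leftrightarrow x+\Lambda_j\}$.

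Fix a large $r$ and let $|x|>4r$. Couple $\omega\sim\phi(\cdot|\mathcal C)$ with independent free-boundary configurations $\omega'$ in $\Lambda_r$ and $x+\Lambda_r$. Reveal edges one at a time, exploring the dual clusters of $\omega'$ attached to the box boundaries. Since $\mathcal C$ is increasing, FKG lets us keep $\omega'\le\omega$.

By (F2), with probability $1-o_r(1)$ this finds an open circuit around each small box, with no edge inside it revealed. The two circuits are independent, and their laws relative to the boxes do not depend on $x$. Given everything outside them, the interiors in $\omega$ are independent wired configurations, each conditioned to join its small box to its circuit.

The event $\mathcal E$ then says that, in each interior, every cluster avoiding the circuit contains an even number of marked points. Hence, uniformly in $|x|>4r$,
$$\phi(\mathcal E|\mathcal C)=\nu_r(A)\nu_r(B)+o_r(1)$$
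for some numbers $\nu_r(\cdot)\in[0,1]$. Taking a subsequential limit $\nu$ of $\nu_r$ shows that $\phi(\mathcal E|\mathcal C)\to\nu(A)\nu(B)$.

By FKG, all edges of both small boxes are open with conditional probability bounded below, so $\nu(\{0\})>0$. Dividing by the case $A=B=\{0\}$ proves the claim with $\alpha(\sigma_A)=\nu(A)/\nu(\{0\})$. ∎

Let $P_Y(y)=EK_0(y|\sigma)$ on $\mathbb Z^2$, and discard outputs of probability zero. Define the score and the information of the sensor by
$$s(y)=\frac{\alpha(K_0(y|\cdot))}{P_Y(y)},\qquad J=\sum_yP_Y(y)s(y)^2.$$
For a sensor at the origin, $P(y|\sigma_x)=P_Y(y)[1+(s(y)+o(1))G(x)\sigma_x]$. Expanding mutual information to second order gives the equivalent definition
$$J=\lim_{|x|\to\infty}\frac{I(Y;\sigma_x)}{I(\sigma_0;\sigma_x)}.$$

To define $\kappa$, cut the unit square into $m^2$ equal squares $B$. Let $\Phi_B$ be the average of $\Phi$ over $B$, and let the $Z_B$ be independent standard Gaussians. Put
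$$\mathcal A_m(t)=m^{-2}\sum_BE\Big|E\big[\Phi_B\,\big|\,(\sqrt t\,\Phi_{B'}/m+Z_{B'})_{B'}\big]\Big|.\tag{6}$$
The proof below shows that $\mathcal A(t)=\lim_m\mathcal A_m(t)$ exists. We set $\kappa=\sup_{t>0}\mathcal A(t)^{14}/t$.

**Theorem 2 (Sensing capacity of a fixed sensor).** *We have $0<\kappa<\infty$, and for every fixed $c$, $\Psi$ and $P_{Y|X}$,*
$$\lim_{D\uparrow1/2}(1-2D)^{14}\,C(D)=\kappa J.$$

*Proof.* Constants may now depend on the sensor. Fix $t>0$ and put $\rho=tL^{-7/4}$.

*Step 1: one square.* We show that
$$L^{1/8}a_L(\rho)\to\mathcal A(Jt)\qquad(L\to\infty).\tag{7}$$
The argument is a Poisson counterpart of the chaos expansions in [5].

Under a reference law $P_0$, let $\mathcal D_Q$ be a Poisson process on $Q\times\mathcal Y$ with intensity $\rho P_Y$. Let $\mathcal H$ be the $L^2$ space of this intensity, with inner product $(\cdot,\cdot)$. For $f,g\in\mathcal H$ of integral zero, put $e(f)=\prod_\ell(1+f(x_\ell,Y_\ell))$. Then $E_0[e(f)e(g)]=e^{(f,g)}$.

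Cut $Q$ into $m^2$ nearly equal blocks. Let $\Pi$ denote averaging over blocks, and put $\bar\sigma=\Pi\sigma$. Define three random elements of $\mathcal H$, each of integral zero:
$$f(x,y)=\frac{K_x(y|\sigma)}{P_Y(y)}-1,\qquad h(x,y)=s(y)\sigma_x,\qquad g=\Pi h.$$
The likelihood ratio of the data given $\sigma$ is $e(f)$, so
$$a_L(\rho)=L^{-2}\sum_uE_0\big|E_\sigma[\sigma_ue(f)]\big|.$$

We wish to replace $\sigma_ue(f)$ by $\bar\sigma_ue(g)$. Let primes refer to an independent copy of the field. By Cauchy–Schwarz, the square of the resulting error in $L^{1/8}a_L$ is at most
$$L^{-7/4}\sum_uE_0\big(E_\sigma[\sigma_ue(f)-\bar\sigma_ue(g)]\big)^2=E\big[X_0e^{X_1}-2\bar X_0e^{X_2}+\bar X_0e^{X_3}\big],\tag{8}$$
where
$$X_0=L^{-7/4}\sum_u\sigma_u\sigma'_u,\qquad \bar X_0=L^{-7/4}\sum_u\bar\sigma_u\bar\sigma'_u,$$
$$X_1=(f,f'),\qquad X_2=(f,g'),\qquad X_3=(g,g').$$
We show that (8) tends to zero as $L\to\infty$ and then $m\to\infty$.

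By (F1), the rescaled kernel $L^{1/4}G$ converges in $L^2([0,1]^4)$ to $g_0|z-z'|^{-1/4}$. Block averaging therefore changes it by $o(1)$ in the stated limit. Together with Lemma 3, this shows that every kernel $E[U\otimes V]$, with $U,V\in\{f,g,h\}$, is within $o(1)$ of $E[h\otimes h]$ in $\mathcal H\otimes\mathcal H$. That kernel has bounded norm. Since
$$E[(U,V')(U_1,V_1')]=\big(E[U\otimes U_1],\,E[V\otimes V_1]\big),$$
the differences among $X_1,X_2,X_3$ tend to zero in $L^2$. In the same way, $X_0$ is bounded in $L^2$ and $X_0-\bar X_0\to0$ in $L^2$.

It remains to bound exponential moments. For $x_1,\dots,x_q\in Q$, let $d_i=\min\{L,\,1+\min_{j\ne i}|x_i-x_j|\}$. Condition outside boxes of radius $d_i/4$ around those points for which $d_i$ exceeds a large constant. By (1),
$$\Big|E\prod_if(x_i,y_i)\Big|\le O(1)^q\prod_id_i^{-1/8}.$$

Define $d_i^<$ and $d_i^>$ like $d_i$, using only $j<i$ and only $j>i$ respectively. Then $L/d_i\le(L/d_i^<)(L/d_i^>)$. By Cauchy–Schwarz and symmetry, the average of $\prod_i(L/d_i)^{1/4}$ over $Q^q$ is at most that of $\prod_i(L/d_i^<)^{1/2}$.

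Given the earlier points, the fraction of $x_i$ with $d_i^<\le zL$ is $O(iz^2)$. The $i$th factor thus has average $O(i^{1/4})$, and
$$\|Ef^{\otimes q}\|^2\le O(t)^q(q!)^{1/4}.$$
The same bound holds for $h$, and hence for its projection $g$. As $E(U,V')^q=(EU^{\otimes q},EV^{\otimes q})$, every exponential moment of $X_1,X_2,X_3$ is bounded uniformly in $L$ and $m$. So (8) tends to zero.

Now fix $m$ and put $v=Jt/m^2$. By (F1), the variables $\Phi_B^L=L^{1/8}\bar\sigma_B$ converge jointly in law to the $\Phi_B$. Under $P_0$, the sums $T_B=L^{-1/8}\sum_{x_\ell\in B}s(Y_\ell)$ converge to independent $\mathcal N(0,v)$ variables, and $L^{-1/4}\sum_{x_\ell\in B}s(Y_\ell)^2\to v$. Taylor expansion gives
$$\ln e(g)=\sum_B\Big(T_B\Phi_B^L-\tfrac v2(\Phi_B^L)^2\Big)+o(1)$$
in probability, uniformly over bounded $\Phi^L$. The limit is the log-likelihood ratio of the observation in (6), with parameter $Jt$.

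For any cutoff $\chi=\chi(\Phi^L)\in[0,1]$, Hölder's inequality gives
$$E_0\big(E_\sigma[\chi\Phi_B^Le(g)]\big)^2=E[\chi\chi'\Phi_B^L\Phi_B^{L\prime}e^{X_3}]=O_{m,t}\big((E\chi)^{1/2}\big).$$
This provides uniform integrability and makes large values of $\Phi^L$ negligible. After the replacement, $L^{1/8}a_L$ therefore converges to $\mathcal A_m(Jt)$. Since (8) vanishes, $L^{1/8}a_L$ and $\mathcal A_m(Jt)$ have a common limit, which proves (7).

*Step 2: information from outside the square.* Let $t\ge1$ and $r=\lceil\rho^{-4/7}\rceil\asymp Lt^{-4/7}$, and work on a large torus. Let $Q'$ be $Q$ enlarged by $c$ on each side, and let $Q''$ be $Q'$ enlarged by $r$. Write $\zeta$ for the spins in $Q'$, $\xi$ for those outside $Q''$, and $\mathcal D_{\rm out}$ for the data of sensors located outside $Q$. We claim that, with a constant independent of $t$,
$$I(\zeta;\mathcal D_{\rm out})\le I(\zeta;\xi)+I(\zeta;\mathcal D_{\rm out}|\xi)\lesssim L/r.\tag{9}$$

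Marginals of log-supermodular laws are log-supermodular [17]. Hence $F=\ln P(\zeta,\xi)$ satisfies
$$0\le F(\zeta,\xi)-F(\zeta,-)-F(-,\xi)+F(-,-)\le\Delta:=2\ln\frac{P(+,+)}{P(+,-)}.$$
So the joint law is at most $e^\Delta$ times a product law, and $I(\zeta;\xi)\le\Delta$. The ratio $P(+,-)/P(+,+)$ is the wired probability that $Q''\setminus Q'$ has no open crossing. A dual circuit can be assembled from $O(L/r)$ rectangle crossings. By (F2) and FKG, $\Delta\lesssim L/r$.

For the second term, condition on the sensor positions. Only sensors whose discs meet $Q''$ matter. In the chain rule, sensor $\ell$ contributes at most the expected $\chi^2$-divergence of $P(Y_\ell\in\cdot\mid\zeta,\xi,Y_{<\ell})$ from the marginal law of $Y_\ell$.

Let $d\le r$ be the sup-norm distance from $x_\ell$ to $Q'\cup(Q'')^c$. Given a sensor at $x_\ell$, the other sensors are still Poisson. By Jensen's inequality and Lemma 2(b), the mean contribution is
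$$O\big((1+d)^{-1/4}+\rho r^{3/2}\big)=O\big((1+d)^{-1/4}\big).$$
There are $O(L)$ relevant positions for each $d$. The total is $O(\rho Lr^{3/4})=O(L/r)$, which proves (9).

*Step 3: discarding the outside data.* We use the side-information argument of El Alaoui and Montanari [18], with (9) in place of their bound by boundary size. Fix $\eta\in(0,1]$. Add noiseless point sensors in $Q$ with Poisson density $z\le\eta\rho$, and let $\mathcal D^z$ be all the data in $Q$.

Given $\zeta$, these data are independent of $\mathcal D_{\rm out}$. So $I(\mathcal D^z;\mathcal D_{\rm out})\lesssim L/r$. Differentiating in the Poisson intensity and using Pinsker's inequality,
$$\frac d{dz}I(\mathcal D^z;\mathcal D_{\rm out})=\sum_{u\in Q}I(\sigma_u;\mathcal D_{\rm out}|\mathcal D^z)\ge\frac12\sum_{u\in Q}E\big(E[\sigma_u|\mathcal D^z,\mathcal D_{\rm out}]-E[\sigma_u|\mathcal D^z]\big)^2.$$
For some $z\le\eta\rho$, the average squared difference is therefore
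$$O\big(1/(\eta\rho Lr)\big)=O\big(\eta^{-1}t^{-4/7}\rho^{1/7}\big).$$
The model is translation invariant, and extra data can only increase the optimal overlap. Letting $k\to\infty$ gives
$$a_\infty(\rho)\le a_L^\eta(\rho)+O\big(\eta^{-1/2}t^{-2/7}\rho^{1/14}\big),\tag{10}$$
where $a_L^\eta$ includes point sensors of density $\eta\rho$.

The two populations together form a single one, of density $(1+\eta)\rho$, whose output also records the kind of sensor. Its information is $(J+\eta)/(1+\eta)$. By (7), $L^{1/8}a_L^\eta(\rho)\to\mathcal A((J+\eta)t)$.

*Step 4: the limit.* Successive densities $tL^{-7/4}$ have ratio tending to one. By monotonicity, (7) and (10) therefore give
$$\liminf_{\rho\to0}\rho^{-1/14}\sup_La_L(\rho)\ge t^{-1/14}\mathcal A(Jt),$$
$$\limsup_{\rho\to0}\rho^{-1/14}a_\infty(\rho)\le\big(\kappa(J+\eta)\big)^{1/14}+O(\eta^{-1/2}t^{-2/7}).$$
Take the supremum over $t$ in the first bound. In the second, let $t\to\infty$ and then $\eta\to0$.

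For the noiseless point sensor, $J=1$, and Lemma 1 gives $\varepsilon^{14}C(D)\to\kappa$ in $[0,\infty]$. Theorem 1 shows that $0<\kappa<\infty$. For a general sensor, both bounds now equal $(\kappa J)^{1/14}$, and Lemma 1 completes the proof. ∎

We turn to the decoder of [1]. At length scale $L$, the sensors reward a correctly signed region by about $\rho L^{15/8}$, while the prior charges about $L$ for its boundary. This suggests that the MAP decoder resolves only scales above $\rho^{-8/7}$, the square of the scale $\rho^{-4/7}$ found above.

**Theorem 3 (Sensing capacity under MAP decoding).** *For every fixed sensor whose channel has strictly positive entries, $C_{\rm MAP}(D)=O(\varepsilon^{-7})$. If $c=0$, $\Psi$ is the identity, and the channel is binary symmetric with crossover probability $\delta\in(0,\frac12)$, then $C_{\rm MAP}(D)\asymp\varepsilon^{-7}$ as $\varepsilon\downarrow0$.*

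*Proof.* Fix a small $\rho=1/R$. The estimates below hold with probability tending to one as $k\to\infty$, with constants independent of $\rho$. Let $\partial\tau$ be the set of edges on which a field $\tau$ disagrees. The MAP estimate $\hat\sigma$ maximizes
$$H(\tau)=\sum_\ell\ln K_{x_\ell}(Y_\ell|\tau)-2\beta|\partial\tau|.$$

*Step 1: removing small islands.* Let $v_\pm(y)$ be the maximum of $\ln K_0(y|\tau)-2\beta|\partial\tau|$ over fields on $\mathbb Z^2$ that equal $\pm1$ outside a finite set. Fix maximizers, and choose $c'\ge c$ so that all of them are constant outside $\Lambda_{c'}$. Put
$$h_u=\sum_{\ell:\,x_\ell=u}\tfrac12(v_+-v_-)(Y_\ell),\qquad V=\frac1N\sum_\ell\tfrac12(v_++v_-)(Y_\ell).$$
Let $r\asymp\rho^{-1/3}$ be a power of two. Call a sensor *crowded* if another lies within distance $10r$. There are $O(\rho^2r^2N)=O(\rho^{4/3}N)$ crowded sensors.

Take any field $\tau'$. Insert the appropriate maximizer at each uncrowded sensor for which $\tau'$ is constant on $x_\ell+\Lambda_{c'+1}$. At most $|\partial\tau'|$ uncrowded sensors fail this condition, and all log-likelihoods are bounded. Hence
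$$H(\hat\sigma)/N\ge V+\langle h,\tau'\rangle-O\big(|\partial\tau'|/N+\rho^{4/3}\big).\tag{11}$$

For an upper bound, split the dual edges of $\partial\hat\sigma$ into connected contours. A contour $\gamma$ with at most $r$ edges bounds a set $U_\gamma$ of diameter at most $r$ and size at most $r|\gamma|$. Flip all these sets in turn. This erases exactly the short contours and leaves a field $\tau$. Put $w=|\partial\tau|/N$.

Comparison with a constant field gives $|\partial\hat\sigma|=O(n)$. So $\tau$ and $\hat\sigma$ differ at $O(\rho^{2/3}N)$ positions.

Call an uncrowded sensor *good* if $\tau$ is constant on $x_\ell+\Lambda_r$. Every other uncrowded sensor has at least $r$ edges of $\partial\tau$ within distance $5r$. These neighbourhoods are disjoint, so there are at most $Nw/r$ such sensors.

At a good sensor, start from the constant field $\tau_{x_\ell}$ and flip the sets $U_\gamma$ that meet its disc. This reproduces $\hat\sigma$ on the disc. The sensor's log-likelihood, minus the cost of those contours, is therefore at most $v_{\tau_{x_\ell}}(Y_\ell)$. No contour is charged to two good sensors. Thus
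$$H(\hat\sigma)/N\le V+\langle h,\tau\rangle-2\beta w+O(w/r+\rho^{4/3}).\tag{12}$$

*Step 2: summing over scales.* Let $A_jf(u)$ be the average of $f$ over $u+\{0,\dots,j-1\}^2$, and put $\|f\|^2=\langle f,f\rangle$. The function $A_{2j}f$ is an average of four translates of $A_jf$. Translating $\tau$ by $O(j)$ changes a fraction $O(jw)$ of its values. Hence
$$|\langle A_jf-A_{2j}f,\tau\rangle|\lesssim\sqrt{jw}\,\|A_jf\|.$$
For powers of two $i\le L$, summing over dyadic $j$ gives
$$|\langle A_if,\tau\rangle|\lesssim\|A_Lf\|+\sqrt w\sum_{i\le j<L}\sqrt j\,\|A_jf\|.\tag{13}$$

Take $L\asymp\rho^{-8/7}$. Write $h=\rho(\mu+\psi)+\xi$, where $\mu+\psi_u$ is the mean of $\frac12(v_+-v_-)(Y)$ given $\sigma$ for a sensor at $u$. Here $\mu$ is constant and $\psi$ is centred under the measure on $\mathbb Z^2$. By (1) and the law of large numbers, for all $j\le L$,
$$\|A_j\sigma\|+\|A_j\psi\|\lesssim j^{-1/8},\qquad\|A_j\xi\|\lesssim\sqrt\rho/j.$$
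So (13) gives
$$|\langle\sigma,\tau\rangle|+|\langle A_r\psi,\tau\rangle|\lesssim L^{-1/8}(1+\sqrt{wL}),\qquad|\langle A_r\xi,\tau\rangle|\lesssim\rho^{4/3}+\sqrt{\rho^{4/3}w}.\tag{14}$$

Good sensors contribute nothing to $\langle h-A_rh,\tau\rangle$, so this quantity is $O(w/r+\rho^{4/3})$. Combine it with (11), (12) and the bound on $\xi$. For small $\rho$, the error terms involving $w$ are absorbed, and every $\tau'$ satisfies
$$\rho\langle\mu+A_r\psi,\tau\rangle-\beta w\ge\langle h,\tau'\rangle-O\big(|\partial\tau'|/N+\rho^{4/3}\big).\tag{15}$$

*Step 3: converse.* Take $\tau'$ constant, with the sign of $\mu$ (either sign if $\mu=0$). Then $\langle h,\tau'\rangle\to\rho|\mu|\ge\rho\langle\mu,\tau\rangle$. Since $\rho L^{-1/8}\asymp1/L$ and $\rho^{4/3}\lesssim1/L$, (14) and (15) yield
$$wL\lesssim1+\sqrt{wL}.$$
Hence $wL=O(1)$, and (14) gives $\langle\sigma,\hat\sigma\rangle\lesssim L^{-1/8}+\rho^{2/3}\lesssim\rho^{1/7}$. Every achievable rate is therefore $O(\varepsilon^{-7})$.

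*Step 4: achievability.* For the symmetric point sensor, $\frac12(v_+-v_-)(y)=\theta y$, where
$$\theta=\min\Big\{\tfrac12\ln\tfrac{1-\delta}\delta,\ 4\beta\Big\}>0.$$
Thus $\mu=0$ and $\psi=(1-2\delta)\theta\sigma$.

Tile the torus by squares of side $L'$, apart from $o(N)$ positions, and let $\tau'$ be the majority of $\sigma$ on each square. Then $|\partial\tau'|/N\lesssim1/L'$. By (5) and the law of large numbers, $\langle h,\tau'\rangle\gtrsim\rho L'^{-1/8}$.

Choose $L'$ to be a large constant times $\rho^{-8/7}$. For small $\rho$, the right side of (15) is at least a positive constant times $\rho^{8/7}$. So $\langle A_r\sigma,\tau\rangle\gtrsim\rho^{1/7}$. Finally,
$$|\langle A_r\sigma,\tau\rangle-\langle\sigma,\hat\sigma\rangle|\lesssim rw+\rho^{2/3}\lesssim\rho^{2/3}.$$
Hence $\langle\sigma,\hat\sigma\rangle\gtrsim\rho^{1/7}$, and a rate of order $\varepsilon^{-7}$ is achievable. ∎

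## IV. Capacity Examples

The example sensor of [1] reads one position and is wrong with probability $0.1$. It has $J=(1-2\delta)^2=0.64$. On the critical field, as $D\uparrow\frac12$,
$$C(D)\sim0.64\,\kappa\,(1-2D)^{-14},\qquad C_{\rm MAP}(D)\asymp(1-2D)^{-7}.$$

To compare with the bound $C_{LB}$ of [1], evaluate its objective at a product joint type with equal marginals. The disagreement probability is $1/2$, so this choice is allowed for every $D<1/2$. The numerator becomes $I(X;Y)$. The denominator is at least the entropy of the five-site type $\boldsymbol\phi^*$ of [1], which is $1+4h_2(p)\approx4.86$ bits, with $h_2$ the binary entropy. Thus $C_{LB}$ is bounded on $D<1/2$ for every sensor. For the example sensor it stays below $0.11$.

For a general point sensor,
$$J=\frac12\sum_y\frac{\big(P_{Y|X}(y|+)-P_{Y|X}(y|-)\big)^2}{P_{Y|X}(y|+)+P_{Y|X}(y|-)}.$$
A sensor that erases with probability $0.4$ has $J=0.6$. It conveys $0.6$ bits about its own position, against $0.531$ bits for the example sensor. Yet the ratio of its sensing capacity to that of the example sensor tends to $15/16$.

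Finally, consider the seismic sensors of [1], which report a weighted sum of the targets. Suppose the weights have nonzero total and the channel rows are linearly independent. Some function of $Y$ then estimates the weighted sum without bias. Since $\alpha(\sigma_u)=1$ for every $u$, linearity of $\alpha$ gives $J>0$. Every such sensor has capacity of exact order $(1-2D)^{-14}$ as $D\uparrow\frac12$.
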